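# Dimension-Free Rigidity of Multi-View Consensus Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

Several views of a phenomenon share a vector of hidden parameters, called the consensus, and each view adds its own distortion and interference. Multi-view kernel methods aim to reproduce the Gaussian kernel of the consensus. Such a kernel compares only nearby points, so it is not clear that approximating it recovers the geometry. We prove that it does. For every square-integrable embedding of the views into $\mathbb R^d$, the mean squared distance to a rigid copy of the $d$-dimensional consensus is at most $C\beta\tau^2$ times the Kullback–Leibler divergence between the two normalized kernels. Here $\beta$ bounds the Hessian of the log-density, $\tau$ is a Poincaré constant and $C$ is absolute. The bound is uniform in the dimension, in the views and in all kernel widths up to order $1/\beta$. Neither continuity, injectivity nor Gaussianity is assumed. The factor $\beta\tau^2$ is optimal, and a Poincaré inequality is necessary. As a consequence, two views suffice for stable global recovery of the consensus, from either a time series or local covariances.

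## 1 Introduction

Kernel methods describe a high-dimensional dataset by affinities between nearby points and then seek coordinates that explain these affinities. Diffusion Maps (DM) [2] takes the coordinates from the eigenvectors of the kernel. Stochastic Neighbor Embedding (SNE) [3] and contrastive learning choose coordinates whose own kernel is close to the given one in Kullback–Leibler (KL) divergence. All of them rely on local affinities to determine the global geometry of the hidden parameters.

Salhov et al. [1] study data that consist of $\zeta$ views $x_l=f_l(\theta,\psi_l)$, where $\theta\in\mathbb R^d$ is the consensus and $\psi_l$ is a view-specific interference. Their aim is the geometry of $\theta$. They approximate its Gaussian kernel by minimizing the local Mahalanobis distance of [4] over the views, and they justify this for nearby pairs as $\zeta\to\infty$. The step from the kernel back to the geometry is left open. Small errors may accumulate over many neighborhoods, and the coordinates may be torn, folded or contaminated by interference.

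In this paper, we prove that one inequality controls all of these effects:

$$\min_{R\in O(d),\,c\in\mathbb R^d}E|g(x)-R\theta-c|^2\le C\beta\tau^2\;\mathrm{KL}\big(\text{kernel of }\theta\,\big\|\,\text{kernel of }g(x)\big).$$

The embedding $g$ is any square-integrable function of the views. When the coordinates of $\theta$ are independent, as in [1], $\beta$ and $\tau$ are one-dimensional quantities.

Exact recovery is understood in several settings. Alternating diffusion [5, 6] extracts a common manifold from two views. Whitening local covariances identifies the parameters up to a rigid motion [4, 7]. Exact minimizers of contrastive losses identify latent variables [8, 9, 10]. Approximate recovery is more delicate, since for general softmax models a small KL divergence does not imply similar representations [11].

Two lines of work on approximate recovery are closest to ours. The first starts from the rigidity estimate of Friesecke, James and Müller [12], which Buchholz and Schölkopf [13] apply to representation learning. It concerns Sobolev maps, and its constant depends on the dimension and the domain. Weighted linearized versions appear in [14, 15]. The second is due to Klindt, LeCun and Balestriero [16], who prove a dimension-free bound for measurable encoders of a standard Gaussian latent variable. They also show that, within their class of models, their objective gives linear recovery only in the Gaussian case. We know of no earlier bound for non-Gaussian laws that is uniform in both the dimension and the kernel width.

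Our proof adapts three known ideas. Positive definiteness of the Gaussian kernel is used as in the theory of Sinkhorn divergences [17]. The gap between linear and nonlinear functions of a Gaussian vector is the mechanism of [16]. Conditioning on a noisy observation comes from stochastic localization and proximal sampling [18, 19]. The main new step shows that the kernel loss can be localized in this way without an error term.

We apply the inequality in the two situations considered in [1]:

1. The views are sampled along an Itô process.
2. The local covariance matrix of each view is accessible.

In both cases two views suffice, and the conclusion is global and quantitative.

Section 2 formulates the problem and Section 3 proves the inequality. Sections 4 and 5 treat the two situations above. Section 6 gives examples that establish sharpness, and Section 7 concludes.

## 2 Problem Formulation

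We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|Y\|=(E|Y|^2)^{1/2}$. The letter $C$ denotes absolute constants that may change from line to line. Rigid motions include reflections. Let $k_\varepsilon(z)=e^{-|z|^2/2\varepsilon}$.

**Definition 2.1 (Consensus kernel).** Let $a=e^{-A}$ with $A\in C^2(\mathbb R^d)$. The consensus kernel is the probability measure

$$\pi(d\theta,d\theta')=Z^{-1}a(\theta)a(\theta')k_\varepsilon(\theta-\theta')\,d\theta\,d\theta', \tag{2.1}$$

where $Z$ is assumed finite. Its marginal is denoted by $\mu$.

If $\theta_1,\theta_2,\dots$ are sampled from the density $a$, then $\pi$ is the limit of the matrix $k_\varepsilon(\theta_i-\theta_j)$ normalized to unit sum. This matrix is the target of [1]. We assume

$$\|D^2A\|_{\rm op}\le\beta,\qquad \operatorname{Var}_\mu\phi\le\tau\,E_\mu|\nabla\phi|^2\quad\text{for all }\phi\in H^1(\mu). \tag{2.2}$$

No convexity is required, so $a$ may have many modes. If $a$ is a product, so is $\mu$, and $\beta,\tau$ are the largest of the one-dimensional constants.

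**Definition 2.2 (View and kernel loss).** A view is a random element $x$ with an arbitrary conditional law $\gamma(dx|\theta)$. Put $\omega=(\theta,x)$, $\nu(d\omega)=d\theta\,\gamma(dx|\theta)$ and

$$\Pi(d\omega,d\omega')=\pi(d\theta,d\theta')\,\gamma(dx|\theta)\,\gamma(dx'|\theta').$$

An embedding is a measurable $g(x)\in\mathbb R^d$ with $\|g\|<\infty$. Its kernel loss is $\mathcal L(g)=\inf_\Xi \mathrm{KL}(\Pi\|\Xi)$, where $\Xi$ ranges over the probability measures

$$\Xi(d\omega,d\omega')=w_1(\omega)\,w_2(\omega')\,k_\varepsilon\big(g(x)-g(x')\big)\,\nu(d\omega)\nu(d\omega'),\qquad w_1,w_2>0. \tag{2.3}$$

The free weights cover the unit-sum, row-stochastic and doubly stochastic normalizations at once. The multi-view model is the case $x=(l,f_l(\theta,\psi_l))$ with a uniformly random label $l$. An embedding is then a family $g_1,\dots,g_\zeta$. A prime always denotes evaluation at $\omega'$.

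Our goal is to bound $\operatorname{err}(g)=\min_{R,c}\|g-R\theta-c\|^2$ by $\mathcal L(g)$. We use the following standard facts. In them, $m\propto e^{-H}$ is a probability measure with finite second moment and $W_2$ is the quadratic Wasserstein distance.

* **(F1)** [20] If $D^2H\succeq\kappa I$ with $\kappa>0$, then $\operatorname{Var}_m\phi\le\kappa^{-1}E_m|\nabla\phi|^2$ and $\operatorname{Ent}_m\phi^2\le2\kappa^{-1}E_m|\nabla\phi|^2$. Moreover,
$$\tfrac\kappa2W_2^2(\rho,m)\le \mathrm{KL}(\rho\|m)\le\tfrac1{2\kappa}E_\rho\big|\nabla\log\tfrac{d\rho}{dm}\big|^2.$$
* **(F2)** [21] If in addition $E_m\nabla\phi=0$, then $\operatorname{Var}_m\phi\le(2\kappa)^{-1}E_m|\nabla\phi|^2$.
* **(F3)** (Cramér–Rao) If $D^2H\preceq\kappa I$, then $\operatorname{Cov}(m)\succeq\kappa^{-1}I$.
* **(F4)** [22] $W_2^2$ is jointly convex. If $B$ is symmetric positive semidefinite, the $W_2$ distance between the laws of $Y$ and $BY$ is $\|(B-I)Y\|$.
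* **(F5)** (Cauchy–Schwarz) If $Evv^T\preceq\kappa I$, then $|Euv^T|^2\le\kappa\|u\|^2$.

## 3 Rigidity of the Consensus Kernel

We first treat kernels that are nearly Gaussian. We then write a general kernel as a mixture of such kernels and glue the resulting rigid motions. Throughout, $\delta>0$ is a sufficiently small absolute constant, and constants in terms such as $C\delta$ do not depend on $\delta$.

Consider a kernel as in Eq. 2.1 with finite second moments and $\alpha_-I\preceq D^2A\preceq\alpha_+I$, where $1+\varepsilon\alpha_->0$. Let $U=-\log(k_\varepsilon*a)$ and let

$$P(z,d\theta')=e^{U(z)}a(\theta')k_\varepsilon(z-\theta')\,d\theta'$$

be the DM transition kernel. Then $\mu\propto e^{-A-U}$, and differentiation gives

$$\varepsilon\nabla U(\theta)=E[\theta-\theta'\mid\theta],\qquad D^2U=\varepsilon^{-1}I-\varepsilon^{-2}\operatorname{Cov}(\theta'\mid\theta). \tag{3.1}$$

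Applying (F1) and (F3) to $P(\theta,\cdot)$ yields

$$\operatorname{Cov}(\theta'\mid\theta)\preceq\frac{\varepsilon}{1+\varepsilon\alpha_-}I,\qquad \frac{\alpha_-}{1+\varepsilon\alpha_-}I\preceq D^2U\preceq\alpha_+I. \tag{3.2}$$

For a square-integrable $u(\omega)$, define $\mathcal E(u)=\varepsilon^{-1}\|u-u'\|^2$ and $\phi_u(\theta)=E[u'\mid\omega]$. Conditional expectation is a projection, so $\|u\|^2-\|\phi_u\|^2=\|u'-\phi_u\|^2\le\|u'-u\|^2$. Also, $D\phi_u=\varepsilon^{-1}\operatorname{Cov}(u',\theta'\mid\theta)$. Hence, by (F5),

$$\|u\|^2-\|\phi_u\|^2\le\varepsilon\,\mathcal E(u),\qquad \|D\phi_u\|^2\le\frac{\mathcal E(u)}{1+\varepsilon\alpha_-}. \tag{3.3}$$

The identity $k_\varepsilon\propto k_{\varepsilon/2}*k_{\varepsilon/2}$ has two consequences. First, the form $\langle\sigma,\tilde\sigma\rangle_k=\iint k_\varepsilon(z-\tilde z)\,d\sigma\,d\tilde\sigma$ satisfies the Cauchy–Schwarz inequality on positive measures. Second, $\pi$ has a *hidden center*: if $z$ has density proportional to $(k_{\varepsilon/2}*a)^2$, then two conditionally independent draws from the density proportional to $a(\cdot)k_{\varepsilon/2}(z-\cdot)$ have law $\pi$.

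Finally, for integrable $F$, put

$$\Lambda_\Pi(F)=\log E_\Pi e^{-F}+E_\Pi F,\qquad \Delta=|g-g'|^2-|\theta-\theta'|^2.$$

The functional $\Lambda_\Pi$ is convex and nonnegative, and $\Lambda_\Pi(0)=0$. Rigid motions of $g$ do not change $\Delta$.

**Proposition 3.1.** Let $F=\Delta/2\varepsilon+b+b'$ with $b(\omega)$ integrable. Let $u=g-\theta$ and let $\rho$ be the law of $g$. Then

$$\Lambda_\Pi(F)\ge\tfrac12\mathcal E(u)-\alpha_+\|u\|^2+\mathrm{KL}(\rho P\|\mu).$$

*Proof.* Normalize $a$ so that $Z=1$. Let $\sigma$ be the image of $e^{-b}a\,\nu$ under $g$. For a bounded measurable $q$, let $\sigma_q=e^qa\,d\theta$. Then

$$\langle\sigma,\sigma\rangle_k=Ee^{-F},\qquad \langle\sigma_q,\sigma_q\rangle_k=Ee^{q(\theta)+q(\theta')}\le E_\mu e^{2q}.$$

Jensen's inequality, used twice, gives

$$\langle\sigma,\sigma_q\rangle_k=E\big[e^{-b+U(\theta)-U(g)}(Pe^q)(g)\big]\ge\exp E\big[-b+U(\theta)-U(g)+(Pq)(g)\big].$$

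Apply Cauchy–Schwarz, take logarithms and add $EF$. The terms in $b$ cancel, leaving

$$\Lambda_\Pi(F)\ge\frac{E\Delta}{2\varepsilon}-2E[U(g)-U(\theta)]+\big(E_{\rho P}\,2q-\log E_\mu e^{2q}\big).$$

By the Donsker–Varadhan formula, the supremum of the last bracket over $q$ is $\mathrm{KL}(\rho P\|\mu)$. By the symmetry of $\Pi$ and Eq. 3.1,

$$\frac{E\Delta}{2\varepsilon}=\tfrac12\mathcal E(u)+\tfrac2\varepsilon E\langle u,\theta-\theta'\rangle=\tfrac12\mathcal E(u)+2E\langle u,\nabla U(\theta)\rangle.$$

The claim follows because $U(g)-U(\theta)-\langle u,\nabla U(\theta)\rangle\le\alpha_+|u|^2/2$. ∎

A square-integrable $Y\in\mathbb R^d$ is called *aligned* with a centered $\theta$ if

$$Y=B\theta+u_2,\qquad B=B^T\succeq0,\qquad Eu_2=0,\qquad Eu_2\theta^T=0.$$

Every $Y$ can be aligned by a rigid motion: center it and take the polar decomposition of its regression matrix on $\theta$. For an aligned $Y$, write $u=Y-\theta$ and $u_1=(B-I)\theta$. Then $\|u\|^2=\|u_1\|^2+\|u_2\|^2$.

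**Proposition 3.2.** Let $\theta$ be centered with density $e^{-V}$, where $\|D^2V-I\|_{\rm op}\le3\delta$.

(i) Every centered vector-valued $\phi\in H^1(e^{-V})$ satisfies
$$\|D\phi\|^2\ge(2-C\delta)\|\phi\|^2-|E\phi\theta^T|^2.$$

(ii) Let $Y$ be aligned, and let the numbers $\Lambda$, $\mathcal E$ and $W\ge0$ satisfy

$$2\Lambda\ge\mathcal E-(1+C\delta)\|u\|^2+\tfrac12W^2, \tag{3.4}$$
$$\mathcal E\ge(2-C\delta)\|u\|^2-|Eu\theta^T|^2, \tag{3.5}$$
$$W\ge\|u_1\|-\|u_2\|-C\sqrt\delta\,\|u\|. \tag{3.6}$$

Then $\|u\|^2\le24\Lambda$ and $\mathcal E\le50\Lambda$.

*Proof.* By (F1) and (F3), $\|\operatorname{Cov}\theta-I\|_{\rm op}\le C\delta$.

(i) It suffices to treat scalar $\phi$. Put $p=E\phi\theta$ and $v=E\nabla\phi=E\phi\nabla V$. The centered field $\nabla V-\theta$ is $3\delta$-Lipschitz, so (F1) and (F5) give $|v-p|\le C\delta\|\phi\|$. Also $|p|\le2\|\phi\|$. Applying (F2) to $\phi-\langle v,\theta\rangle$ gives

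$$\|\nabla\phi\|^2\ge|v|^2+2(1-3\delta)\|\phi-\langle v,\theta\rangle\|^2\ge2\|\phi\|^2-|p|^2-C\delta\|\phi\|^2.$$

(ii) By (F5), $|Eu\theta^T|^2=|Eu_1\theta^T|^2\le(1+C\delta)\|u_1\|^2$. Eqs. 3.4 and 3.5 therefore give

$$\|u_2\|^2+\tfrac12W^2\le2\Lambda+C\delta\|u\|^2.$$

By Eq. 3.6,

$$\|u\|^2\le3W^2+4\|u_2\|^2+C\delta\|u\|^2\le12\Lambda+C\delta\|u\|^2.$$

For small $\delta$ this is the first bound, and Eq. 3.4 then gives the second. ∎

**Proposition 3.3.** Suppose that $\|D^2A-\frac12I\|_{\rm op}\le\delta$ and $\varepsilon\le2\delta$. Then

$$E(\theta-\theta')(\theta-\theta')^T\preceq2\varepsilon I. \tag{3.7}$$

Furthermore, for $F$ as in Proposition 3.1, there is a rigid motion $\Gamma$ with

$$\|g-\Gamma\theta\|^2\le24\Lambda_\Pi(F),\qquad \mathcal E(g-\Gamma\theta)\le50\Lambda_\Pi(F).$$

*Proof.* By Eq. 3.2, $\|D^2U-\frac12I\|_{\rm op}\le2\delta$, so Proposition 3.2 applies to $\mu$ after centering. Eq. 3.1 shows that $\nabla U$ is centered, and (F1) gives $E\nabla U\nabla U^T\preceq I$. By Eqs. 3.1 and 3.2, the left side of Eq. 3.7 is then at most $(\varepsilon+\varepsilon^2)I$.

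Align $g$ with $\theta$. We verify Eqs. 3.4–3.6 for $\Lambda=\Lambda_\Pi(F)$, $\mathcal E=\mathcal E(u)$ and $W=W_2(\rho P,\mu)$.

Eq. 3.4 follows from Proposition 3.1, since $\mathrm{KL}(\rho P\|\mu)\ge W^2/4$ by (F1).

For Eq. 3.5, symmetry and Eq. 3.1 give $E\phi_u\theta^T=Eu\theta^T-\varepsilon Eu\nabla U^T$. The last term has norm at most $\varepsilon\|u\|$. Proposition 3.2(i) for $\phi_u$, together with Eq. 3.3, yields

$$\mathcal E(u)\ge(2-C\delta)\big(\|u\|^2-\varepsilon\mathcal E(u)\big)-|Eu\theta^T|^2-C\delta\|u\|^2.$$

Rearranging gives Eq. 3.5.

For Eq. 3.6, fix $\omega$. The translate of $P(g,\cdot)$ by $-u$ has density proportional to $e^{-A(\cdot+u)}k_\varepsilon(\theta-\cdot)$. Its log-density relative to $P(\theta,\cdot)$ has gradient of norm at most $|u|$. By (F1) with $\kappa=1/\varepsilon$, the two measures are within $W_2$ distance $\varepsilon|u|$. By convexity, $\rho P$ is therefore within distance $\varepsilon\|u\|$ of the law of

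$$\theta'+u=B\theta'+u_2+(B-I)(\theta-\theta').$$

By Eq. 3.7, the last term has norm at most $C\sqrt\delta\|u_1\|$. By (F4), the law of $B\theta'$ is at distance exactly $\|u_1\|$ from $\mu$. The triangle inequality gives Eq. 3.6. ∎

**Proposition 3.4.** Let $\theta$ have density $e^{-V}$ with $D^2V\preceq I$ and Poincaré constant $\tau$. Let $y$ have a positive conditional density $p(y|\theta)$, twice differentiable in $\theta$ under the integral sign, with $-D^2_\theta\log p\preceq2I$. Let $Y$ be conditionally independent of $y$ given $\theta$. For any measurable family of rigid motions $\Gamma_y\theta=R_y\theta+c_y$, there is $R\in O(d)$ with

$$\|R_y-R\|^2\le20(1+2\tau)\,\|Y-\Gamma_y\theta\|^2.$$

*Proof.* Put $r=\|Y-\Gamma_y\theta\|^2$. Let $y_1,y_2$ be conditionally independent copies of $y$ given $(\theta,Y)$. Then $\|\Gamma_{y_1}\theta-\Gamma_{y_2}\theta\|^2\le4r$. By (F3), $\operatorname{Cov}(\theta\mid y_1,y_2)\succeq I/5$, so $\|R_{y_1}-R_{y_2}\|^2\le20r$. Equivalently, $\bar R(\theta)=E[R_y\mid\theta]$ satisfies $\|R_y-\bar R\|^2\le10r$.

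The Fisher information of $p(y|\theta)$ is at most $2I$, and $D\bar R=\operatorname{Cov}(R_y,\nabla_\theta\log p\mid\theta)$. Hence (F5) gives $\|D\bar R\|^2\le20r$. By the Poincaré inequality, $\|R_y-ER_y\|^2\le10(1+2\tau)r$.

For an independent copy $y_0$ of $y$, it follows that $\|R_y-R_{y_0}\|^2\le20(1+2\tau)r$. Take $R=R_{y_0}$ for a suitable value of $y_0$. ∎

**Theorem 3.5 (Kernel rigidity).** There are absolute constants $c_0,C_0>0$ with the following property. Assume Eq. 2.2 and $\beta\varepsilon\le c_0$. Then, for every view and every embedding $g$, there are $R\in O(d)$ and $c\in\mathbb R^d$ with

$$\frac1\varepsilon E\big|g(x)-g(x')-R(\theta-\theta')\big|^2\le C_0\beta\tau\,\mathcal L(g), \tag{3.8}$$

$$E|g(x)-R\theta-c|^2\le C_0\beta\tau^2\,\mathcal L(g). \tag{3.9}$$

*Proof.* Multiplying $\theta$ and $g$ by $t$ replaces $(\varepsilon,\beta,\tau)$ by $(t^2\varepsilon,\beta/t^2,t^2\tau)$ and preserves both claims. Taking $c_0=\delta^2$, we may thus assume $\beta=\delta$ and $\varepsilon\le\delta$. Eq. 3.2 gives $-2\delta I\preceq D^2U\preceq\delta I$. By (F3) for $\mu$, we have $\tau\ge1/(2\delta)\ge1$.

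*Symmetric weights.* Take $\Xi$ as in Eq. 2.3 with $L=\mathrm{KL}(\Pi\|\Xi)<\infty$. The function

$$F_0=\log\frac{d\Pi}{d\Xi}=\frac{\Delta}{2\varepsilon}+b_1(\omega)+b_2(\omega')$$

is integrable, and $\Lambda_\Pi(F_0)=L$. Averaging $F_0$ with its transpose gives $F=\Delta/2\varepsilon+b+b'$, and $\Lambda_\Pi(F)\le L$ by convexity.

The function $b$ is integrable. Indeed, three draws around one hidden center give $\omega,\omega',\omega''$ with every pair distributed as $\Pi$, and $2b=(b+b')+(b+b'')-(b'+b'')$.

*Localization.* Let $y=(\theta+\theta')/2+\xi$, where $\xi$ is an independent standard Gaussian vector. We have

$$\tfrac12\Big|\frac{\theta+\theta'}2-y\Big|^2=\tfrac14|\theta-y|^2+\tfrac14|\theta'-y|^2-\tfrac18|\theta-\theta'|^2.$$

Hence the conditional law $\Pi_y$ of $(\omega,\omega')$ is again as in Definition 2.2, with the same view and with

$$A_y=A+\tfrac14|\cdot-y|^2,\qquad \tilde\varepsilon=\frac{\varepsilon}{1-\varepsilon/4}\in[\varepsilon,2\varepsilon].$$

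The width has increased, so $s=\varepsilon/\tilde\varepsilon\le1$. Jensen's inequality and the convexity of $\Lambda_{\Pi_y}$ give

$$L\ge\Lambda_\Pi(F)\ge E\,\Lambda_{\Pi_y}(F)\ge E\,\Lambda_{\Pi_y}(sF).$$

Now $sF=\Delta/2\tilde\varepsilon+sb+sb'$ has exactly the form required by Proposition 3.3 for $\Pi_y$. We obtain rigid motions $\Gamma_y$, measurable in $y$ by a Borel choice of polar factor, such that $u_y=g-\Gamma_y\theta$ satisfies

$$\|u_y\|^2\le24L,\qquad \|u_y-u_y'\|^2\le50\tilde\varepsilon L. \tag{3.10}$$

*Gluing.* The conditional density of $y$ is

$$p(y|\theta)=\mathrm{const}\cdot e^{U(\theta)}\int\exp\Big(-A(\theta+v)-\frac{|v|^2}{2\varepsilon}-\frac12\Big|\theta+\frac v2-y\Big|^2\Big)dv.$$

The Hessian in $\theta$ of minus the logarithm of the integral is an average of matrices $D^2A+I$, minus a covariance matrix. Thus $-D^2_\theta\log p\preceq(1+3\delta)I$. Proposition 3.4 with $Y=g$ provides $R$ with $\|R_y-R\|^2\le C\tau L$.

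Let $u=g-R\theta-c$ be centered. Then

$$u-u'=(u_y-u_y')+(R_y-R)(\theta-\theta').$$

Eq. 3.10, together with Eq. 3.7 applied conditionally on $y$, gives $\mathcal E(u)\le C\tau L$. Taking the infimum over $\Xi$ and using compactness of $O(d)$ proves Eq. 3.8. Finally, Eq. 3.3 and the Poincaré inequality for $\phi_u$ give $\|u\|^2\le(\varepsilon+2\tau)\mathcal E(u)$, which proves Eq. 3.9. ∎

Eq. 3.8 also implies $\|g-E[g\mid\theta]\|^2\le C_0\beta\tau\varepsilon\,\mathcal L(g)$. The interference left in the embedding is therefore controlled at the scale of the kernel width.

Since the view is arbitrary, the theorem also constrains point configurations that come from no function at all, as in SNE. For $\mathbf z=(z_1,\dots,z_n)\in(\mathbb R^d)^n$, let $K_{\mathbf z}$ be the matrix $k_\varepsilon(z_i-z_j)$ normalized to unit sum.

**Corollary 3.6.** In Theorem 3.5, let $a$ be a probability density with finite second moment. Let $\theta_1,\theta_2,\dots$ be independent samples from $a$, and let $m_i$ be the row sums of $K_{\boldsymbol\theta}$. For every $M$, almost surely as $n\to\infty$,

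$$\min_{R,c}\sum_im_i|z_i-R\theta_i-c|^2\le C_0\beta\tau^2\,\mathrm{KL}(K_{\boldsymbol\theta}\|K_{\mathbf z})+o(1),$$

uniformly over all $\mathbf z$ with $n^{-1}\sum_i|z_i|^4\le M$.

*Proof.* Almost surely, the empirical law of the $\theta_i$ converges to $a$ in $W_2$. Suppose that a sequence of configurations violates the bound by a fixed amount. Along a subsequence, the empirical law of $(\theta_i,z_i)$ converges in $W_2$ to some $a(\theta)d\theta\,\gamma(dz|\theta)$.

For fixed $R,c$, both sides are continuous functions of double averages of continuous functions with at most quadratic growth. Hence they converge to the corresponding quantities for the view $\gamma$, the embedding $g(z)=z$ and weights proportional to $a$. Choosing $R,c$ from Theorem 3.5 gives a contradiction. ∎

## 4 Two Views of a Dynamical Process

Let $\theta(t)$ be a stationary solution of

$$d\theta=-\nabla A(\theta)\,dt+dB_t,$$

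where $B_t$ is a standard Brownian motion. Assume that $\nabla A$ is bounded, that $\|D^2A\|_{\rm op}\le\beta$, and that the stationary law, which is proportional to $a^2$, has Poincaré constant $\tau$. Put

$$\Phi=\tfrac12\big(|\nabla A|^2-\operatorname{tr}D^2A\big),\qquad \eta=\varepsilon\,(\sup\Phi-\inf\Phi).$$

If each drift coordinate is bounded by $a_{\max}$, then $\eta\le\varepsilon d(a_{\max}^2/2+\beta)$.

We observe $x_l(t)=f_l(\theta(t),\psi_l(t))$ for $l=1,\dots,\zeta$, where $\zeta\ge2$. The interferences are stationary, mutually independent and independent of $\theta$. Their dimensions and dynamics are arbitrary. Each $f_l$ is measurable, and $\theta$ is a measurable function of $f_l(\theta,\psi)$. In particular, a view may be torn or nowhere differentiable.

Let $x=(l,x_l(0))$ with $l$ uniform, and let $\tilde x$ be an independent copy. For an embedding $g$ and a weight $w>0$ with $\log w(x)$ integrable, define

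$$\begin{aligned}\mathcal J(g,w)={}&\frac1{2\varepsilon}\operatorname*{avg}_{l\ne j}E\big|g_l(x_l(0))-g_j(x_j(\varepsilon))\big|^2-2E\log w(x)\\&+\log E\big[w(x)w(\tilde x)\,k_\varepsilon(g(x)-g(\tilde x))\big].\end{aligned} \tag{4.1}$$

The first term attracts different views at consecutive times, and the last repels independent samples. Only observed quantities appear. Learned weights of this kind are also used in [10].

**Theorem 4.1.** If $\beta\varepsilon\le c_0$ and $\eta\le1$, then for every $g$ and $w$,

$$\min_{R,c}\frac1\zeta\sum_{l=1}^\zeta E|g_l(x_l)-R\theta-c|^2\le C\beta\tau^2\big(\mathcal J(g,w)-\inf\mathcal J+\eta^2\big).$$

*Proof.* By the formulas of Girsanov and Itô, the law $\hat\pi$ of $(\theta(0),\theta(\varepsilon))$ has density proportional to

$$a(\theta)a(\theta')k_\varepsilon(\theta-\theta')\,E\exp\Big(-\int_0^\varepsilon\Phi\Big),$$

where $\Phi$ is integrated along a Brownian bridge from $\theta$ to $\theta'$. Hence $\hat\pi=e^H\pi$ with $|H|\le\eta$. The marginals are also within a factor $e^{\pm\eta}$, so $\mu$ has Poincaré constant at most $e^2\tau$.

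Let $\hat\Pi=e^H\Pi$ and $\bar g_l(\theta)=E[g_l(x_l)\mid\theta]$. The matrix $E\langle\bar g_l(\theta(0)),\bar g_j(\theta(\varepsilon))\rangle$ is positive semidefinite by reversibility. Its off-diagonal average is therefore at most its full average. Expanding the squares shows that the first term of Eq. 4.1 is at least $E_{\hat\Pi}|g-g'|^2/2\varepsilon$.

Let $\Xi$ have density proportional to $ww'k_\varepsilon(g-g')$ relative to the product of the marginals of $\hat\Pi$. Let $\mathcal I<\infty$ be the mutual information between $\theta(0)$ and $\theta(\varepsilon)$. The preceding paragraph gives

$$\mathrm{KL}(\hat\Pi\|\Xi)\le\mathcal I+\mathcal J(g,w). \tag{4.2}$$

Put $\varphi(t)=e^{-t}-1+t$. For equivalent probability measures, $\mathrm{KL}(m\|\tilde m)=E_m\varphi(\log dm/d\tilde m)$. For $g=\theta$ and $w=1/a(\theta)$, we have $\Xi=\Pi$ and equality in Eq. 4.2. Therefore

$$\mathcal I+\inf\mathcal J\le E_{\hat\pi}\varphi(H)\le\eta^2.$$

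For $|h|\le1$ we have $\varphi(t-h)\le C(\varphi(t)+h^2)$, as is seen by treating $|t|\le2$ and $|t|>2$ separately. Since $\Pi\le e\hat\Pi$,

$$\mathcal L(g)\le\mathrm{KL}(\Pi\|\Xi)\le C\big(\mathrm{KL}(\hat\Pi\|\Xi)+\eta^2\big)\le C\big(\mathcal J(g,w)-\inf\mathcal J+\eta^2\big).$$

Apply Eq. 3.9. Passing from $\mu$ to the stationary law costs a factor of at most $e$. ∎

The dimension enters only through $\eta^2=O(\varepsilon^2)$, the error of replacing the Itô transition by a Gaussian kernel.

## 5 Views with Accessible Covariance Matrices

Here no time ordering or stationarity is needed. Let $\theta$ have density $e^{-V}$ with $\|D^2V\|_{\rm op}\le\beta$ and Poincaré constant $\tau$. Let $\theta,\psi_1,\dots,\psi_\zeta$ be independent, with $\zeta\ge2$, and let each $f_l$ be $C^1$. As in [1, 4], each observation $x_l$ comes with its local covariance $C_{x_l}=J_lJ_l^T$, where $J_l$ is the Jacobian of $f_l$.

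For a square-integrable $C^1$ embedding, let $Y=g_l(x_l)$ with $l$ uniform. Writing $h$ for differential entropy, define

$$\mathcal J_0(g)=\frac12\operatorname*{avg}_lE\operatorname{tr}\big(Dg_l\,C_{x_l}Dg_l^T\big)+\lambda\operatorname*{avg}_{l\ne j}E|g_l(x_l)-g_j(x_j)|^2-h(Y).$$

Put $\mathcal J_*=d/2-h(\theta)$. This is the value of $\mathcal J_0$ when $g_l(x_l)=\theta$ for every $l$.

**Theorem 5.1.** There is an absolute constant $C_1$ such that, for $\lambda\ge C_1\beta$ and every $g$,

$$\min_{R,c}\frac1\zeta\sum_{l=1}^\zeta E|g_l(x_l)-R\theta-c|^2\le C_1\beta\tau^2\big(\mathcal J_0(g)-\mathcal J_*\big).$$

*Proof.* Assume $\mathcal J_0(g)<\infty$. Rescale so that $\beta=\delta$. Then $\lambda\ge1/2$ if $C_1$ is large enough, and $\tau\ge1$ by (F3). A bar denotes conditional expectation given $\theta$.

By Jensen's inequality, the first term of $\mathcal J_0$ is at least $\|D\bar Y\|^2/2$. As in Section 4, the average disagreement is at least $2\|Y-\bar Y\|^2$. Hence

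$$\mathcal J_0(g)-\mathcal J_*\ge\mathcal D:=\tfrac12\big(\|D\bar Y\|^2-d\big)+\|Y-\bar Y\|^2+h(\theta)-h(Y).$$

Let $y=\theta+\xi$ with $\xi$ an independent standard Gaussian vector. The data processing inequality gives $h(Y)-h(Y|y)\le h(\theta)-h(\theta|y)$. Thus $\mathcal D\ge E\mathcal D_y$, where $\mathcal D_y$ is the same expression computed conditionally on $y$.

Fix $y$. The conditional law $\mu_y=e^{-V_y}$ of $\theta$ satisfies $\|D^2V_y-I\|_{\rm op}\le\delta$. Center $\theta$ and align $Y$, which leaves $\mathcal D_y$ unchanged. Let $\rho$ be the law of $Y$ and $u=Y-\theta$. Then

$$h(\theta)-h(Y)=\mathrm{KL}(\rho\|\mu_y)-E[V_y(Y)-V_y(\theta)].$$

Integration by parts gives

$$\tfrac12\big(\|D\bar Y\|^2-d\big)=\tfrac12\|D\bar u\|^2+E\langle u,\nabla V_y(\theta)\rangle.$$

Taylor's formula and (F1) now give Eq. 3.4 with

$$\Lambda=\mathcal D_y,\qquad \mathcal E=\|D\bar u\|^2+2\|u-\bar u\|^2,\qquad W=W_2(\rho,\mu_y).$$

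Eq. 3.5 follows from Proposition 3.2(i) for $\bar u$, and Eq. 3.6 follows from (F4). Apply Proposition 3.2(ii), undo the alignment and average over $y$:

$$\|Y-\Gamma_y\theta\|^2\le24\mathcal D,\qquad \|D\bar Y-R_y\|^2+2\|Y-\bar Y\|^2\le50\mathcal D.$$

Proposition 3.4 yields $R$ with $\|D\bar Y-R\|^2\le C\tau\mathcal D$. The Poincaré inequality for $\bar Y-R\theta$ completes the proof. ∎

For $Y=G(\theta)$ with $G\in H^1(e^{-V};\mathbb R^d)$, the same proof gives

$$\min_{R\in O(d)}E|DG-R|^2\le C\beta\tau\Big[\tfrac12\big(E|DG|^2-d\big)+h(\theta)-h(G(\theta))\Big].$$

This is a dimension-free analogue of the estimate in [12], with a different energy. For a diffeomorphism, the bracket equals $\frac12E[\operatorname{tr}M-d-\log\det M]$ with $M=DG^TDG$. For other maps, the entropy term also charges for folds.

## 6 Examples

This section gives three analytic examples. The first two show that the constant in Eq. 3.9 is optimal and that the Poincaré inequality is necessary. The third shows what fails with a different loss or an extra coordinate.

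In the first two examples, $x=\theta$ and $S$ is a constant with $\operatorname{err}(g)\le S\mathcal L(g)$ for all $g$. Take $g_t=\theta+tv(\theta)$ and weights proportional to $a$. For the fields $v$ below, $\Lambda_\Pi(\Delta/2\varepsilon)$ is smooth in $t$ by dominated convergence. It equals

$$\frac{t^2}{2\varepsilon^2}\operatorname{Var}\langle v-v',\theta-\theta'\rangle+o(t^2).$$

The optimal $R_t$ satisfies $R_t-I=O(t)$ because $\operatorname{Cov}\theta$ is invertible. All limit points of $(R_t-I)/t$ are then skew-symmetric. Letting $t\to0$ gives

$$\min_{\Omega=-\Omega^T,\ c}\|v-\Omega\theta-c\|^2\le\frac{S}{2\varepsilon^2}E\langle v-v',\theta-\theta'\rangle^2. \tag{6.1}$$

### 6.1 Bending a Thin Cloud: Example I

Let $d\ge2$, $T\ge1$ and $A=\theta_1^2/4T+\sum_{j\ge2}\theta_j^2/4$, where subscripts denote coordinates. Then $\beta=1/2$, the law $\mu$ is Gaussian and $\tau=\operatorname{Var}\theta_1\ge T$. The vectors $z=(\theta+\theta')/2$ and $s=\theta-\theta'$ are independent centered Gaussians, with $\operatorname{Var}z_2=1$ and $\operatorname{Var}s_1\le\varepsilon$.

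Take $v=(-2\theta_1\theta_2,\theta_1^2,0,\dots,0)$. Then $\langle v-v',s\rangle=-2z_2s_1^2$, so the right side of Eq. 6.1 is at most $6S$. The left side is at least $\operatorname{Var}(\theta_1^2)=2\tau^2$. Hence

$$S\ge\tfrac23\beta\tau^2.$$

Rescaling gives the same conclusion for every $\beta$.

### 6.2 Necessity of the Spectral Gap: Example II

Assume only that $\|D^2A\|_{\rm op}\le\beta$, that $\beta\varepsilon\le1$ and that $\mu$ has a finite second moment. Let $e$ be a unit top eigenvector of $\operatorname{Cov}\theta$, with eigenvalue $\lambda_1$. Take $v=\phi e$ with $\phi\in C_c^\infty$.

For skew-symmetric $\Omega$, put $p=\Omega^Te$, so that $p\perp e$. The variable $\langle e,\theta\rangle$ is uncorrelated with the components of $\theta$ orthogonal to $e$. Hence the part of $\Omega\theta$ orthogonal to $e$ has variance at least $\lambda_1|p|^2\ge\operatorname{Var}\langle p,\theta\rangle$. It follows that

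$$\|v-\Omega\theta-c\|^2\ge\operatorname{Var}\big(\phi-\langle p,\theta\rangle\big)+\operatorname{Var}\langle p,\theta\rangle\ge\tfrac12\operatorname{Var}\phi.$$

Put $G=\phi-\phi'$ and $s=\langle e,\theta-\theta'\rangle$, and condition on the hidden center. Both variables are then centered, and (F1) holds for $(\theta,\theta')$ with $\kappa=1/\varepsilon$. Thus $s$ is sub-Gaussian with variance proxy $2\varepsilon$, so the mean of $\exp(s^2/8\varepsilon)$ is at most $\sqrt2$. The variational formula for entropy gives

$$\frac{EG^2s^2}{8\varepsilon}\le\operatorname{Ent}G^2+EG^2\log\sqrt2\le3\varepsilon E|\nabla G|^2.$$

Averaging over the center gives $EG^2s^2\le48\varepsilon^2\|\nabla\phi\|^2$. By Eq. 6.1, $\operatorname{Var}\phi\le48S\|\nabla\phi\|^2$.

Consequently, for $\beta\varepsilon\le c_0$, the best constants satisfy

$$\tau/48\le S\le C_0\beta\tau^2.$$

Under the Hessian bound, a linear stability estimate holds if and only if $\mu$ satisfies a Poincaré inequality.

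### 6.3 A Tear and an Extra Coordinate: Example III

Let $d=1$, let $a$ be the standard Gaussian density and let $\varepsilon\to0$. The integral of $aa'k_\varepsilon$ is of order $\sqrt\varepsilon$, while pairs of opposite sign contribute $O(\varepsilon)$. The same holds for $k_\varepsilon^2$ and $k_{2\varepsilon}$.

First let $g=\theta+M\operatorname{sign}\theta$ with $M>0$. Its kernel agrees with the true kernel on pairs of equal sign and is smaller elsewhere. The relative $L^2$ error of the kernel is therefore $O(\varepsilon^{1/4})$, uniformly in $M$, whereas $\operatorname{err}(g)\ge M^2$. Thus the relative Frobenius error, which is the quality factor in [1], cannot replace the KL divergence.

Next let $g=(\max(\theta,0),\min(\theta,0))\in\mathbb R^2$. Then $\Delta=0$ on pairs of equal sign, and $-|\theta-\theta'|^2/2\le\Delta\le0$ elsewhere. Hence $\Lambda_\Pi(\Delta/2\varepsilon)=O(\sqrt\varepsilon)$, although $g$ stays a fixed distance from every affine map. The embedding dimension therefore cannot exceed $d$.

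## 7 Conclusions

We showed that matching the consensus kernel in KL divergence forces an embedding to be close to a rigid copy of the consensus. The constant is of optimal order and is independent of the dimension, the kernel width and the views. This gives global recovery guarantees from two views in both settings of [1].

The theorems concern population losses. Corollary 3.6 transfers the main inequality to kernel matrices without a rate in the sample size, and we do not show that the objectives can be minimized efficiently. The Hessian bound excludes hard boundaries, and the consensus space is Euclidean, so the reflecting square and the circle in the experiments of [1] are not covered. Extending the localization step to such spaces is a natural next problem.
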